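# How many numbers must be perturbed in privacy-preserving logistic regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri and Monteleoni gave two $\epsilon$-differentially private algorithms for logistic regression on $n$ points in $\mathbf R^d$. One adds noise calibrated to sensitivity. The other perturbs the objective and has the better guarantee. We ask whether the sensitivity method is really weaker, or was only applied to the wrong statistic.

We allow any statistic with $m$ coordinates, any norm, any noise calibrated to that norm, and any post-processing. The answer changes at $m=\Theta(d^2)$. With $d(d+1)$ coordinates, the sensitivity method attains the excess training loss $O(d/n\epsilon)$ of objective perturbation, against classifiers of bounded norm. With $m\ge d$ coordinates, no such method has a rate better than $n^{-2/3-O(m/d^2)}$. For the spherical noise of the original paper we determine the best possible error up to logarithms, and for large $n$ a gap of $\sqrt d$ remains however many coordinates are used.

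## 1 Introduction

The most basic way to learn privately is to compute a statistic that no single record can change much, add noise to it, and work only with the result. This is the sensitivity method of Dwork *et al.* [9]. Chaudhuri and Monteleoni [5] applied it to the regularized logistic regression classifier, and then introduced objective perturbation in order to do better. After tuning the regularization, their bounds on the training loss decay as $n^{-2/3}$ and $n^{-1}$ respectively.

This compares two upper bounds, for one choice of statistic. One could instead perturb a different estimator, several classifiers along the regularization path, or a classifier together with a sketch of the data. One could also reshape the noise, or decode the release in a more elaborate way. Does any of this close the gap?

We show that the answer depends on the number of coordinates perturbed, which we call the *width*. Objective perturbation uses $d$ coordinates of noise. To match it, the sensitivity method needs width of order $d^2$, and this suffices. The table gives the best excess loss in each class, for $n\epsilon\ge d^2$ and comparison classifiers of constant norm, ignoring logarithms.

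| Width | Noise | Excess loss |
|---|---|---|
| $O(d)$ | any | $\Theta\big((\sqrt d/n\epsilon)^{2/3}\big)$ |
| $\ll d^2$ | any | $\Omega\big((1/n\epsilon)^{2/3}\big)$ |
| $\ll d^2$ | spherical | $\Theta\big((\sqrt d/n\epsilon)^{2/3}\big)$ |
| unlimited | spherical | $\Theta\big(\min\{(\sqrt d/n\epsilon)^{2/3},\,d^{3/2}/n\epsilon\}\big)$ |
| $d(d+1)$ | nuclear norm | $O(d/n\epsilon)$, as for objective perturbation |

We also study statistics that are chosen at random. These can recover the rate $1/n$ at small width, but still need nearly $d^2$ coordinates to reach $d/n\epsilon$.

## 1.1 Overview and related work

A good classifier takes only about $d\log n$ bits to describe, so counting classifiers cannot give a quadratic lower bound. Our hard databases force every good classifier to lie near a random subspace, and their labels determine where in the subspace it must lie. A narrow release can describe only a few directions of this subspace. So, as a few labels change, the outputs stay in an almost flat set. Brouwer's theorem shows that these sets must together cover a ball, and comparing volumes gives the bound.

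**Privacy and learning.** The closest work is [5] and its journal version [6]. The rate $n^{-2/3}$ for output perturbation on general smooth losses appears in [19]. Arora *et al.* [2] prove bounds with this exponent for all private algorithms for smooth generalized linear models in high dimension. Our regime is different: there are enough data for private algorithms to attain $1/n$. Several *adaptive* rounds of output perturbation attain optimal rates [11], whereas we study a single release. Lower bounds are known for data-independent noise on linear queries [10] and for non-interactive local protocols [17]. We know of no earlier lower bound for this problem that allows an arbitrary statistic of the whole database and an arbitrary decoder.

**Additional related work.** Releasing $O(d^2)$ sufficient statistics is standard for least squares. It has been applied to logistic regression through a fixed quadratic approximation [12, 18], whose error does not vanish with $n$. Noise calibrated to a general norm is due to Hardt and Talwar [13], and d'Orsi and Novikov [8] used the nuclear norm for covariance estimation. That many independent vectors near a random subspace are expensive to describe is the idea behind the memory lower bounds of Marsden *et al.* [15]. Topological arguments have been used to rule out locally constant outputs in the study of replicability [4, 7].

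## 2 The sensitivity method and its width

A database $D$ has $n$ records $(x_i,y_i)$ with $x_i\in\mathbf R^d$, $|x_i|\le1$ and $y_i\in\{-1,1\}$. Here $|\cdot|$ is the Euclidean norm. Two databases are neighbors if they differ in one record. We write $\ell(s)=\ln(1+e^{-s})$ and $\hat L_D(w)=\frac1n\sum_i\ell(y_i\,w\cdot x_i)$. For matrices, $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. All maps are measurable.

**Definition 1** *A sensitivity method of width $m$ outputs $g(f(D)+Z)$, where, for some norm $\|\cdot\|$ on $\mathbf R^m$:*

1. *the statistic $f$ satisfies $\|f(D)-f(D')\|\le1$ for all neighbors $D,D'$;*
2. *the noise $Z$ has a fixed density $h$ with $h(z+u)\le e^\epsilon h(z)$ whenever $\|u\|\le1$;*
3. *the decoder $g$ is any map, possibly randomized, from $\mathbf R^m$ to $\mathbf R^d$.*

*The method is spherical if the norm is Euclidean and $h(z)\propto e^{-\epsilon|z|}$.*

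Such a method is $\epsilon$-differentially private: changing one record changes the probability of any event by a factor of at most $e^\epsilon$. The definition includes the Laplace mechanism [9] and all $K$-norm mechanisms [13]. It places no limit on computation.

**Definition 2** *Fix $B\ge1$. A classifier $w$ is $\alpha$-good for $D$ if $\hat L_D(w)\le\min_{|u|\le B}\hat L_D(u)+\alpha$. An algorithm has error $\alpha$ if, on every database, its output is $\alpha$-good with probability at least $9/10$.*

Throughout, $0<\epsilon\le1$ and $n\epsilon\ge d^2$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**The benchmark.** Objective perturbation has error $O(Bd/n\epsilon)$ for $B\le d$. This follows from the proof of Lemma 4 of [5], with regularization constant $d/(Bn\epsilon)$ and Markov's inequality for the noise. The privacy proof in [5] omits a Jacobian. It is completed in [6], at the cost of a constant factor for this amount of regularization.

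## 3 A Narrow Algorithm

We begin with the first algorithm of [5], which is a spherical method of width $d$. Let
$$F(w)=n\hat L_D(w)+\tfrac\lambda2|w|^2 .$$

**Algorithm 1:**

1. Compute the minimizer $w^*$ of $F$. It has sensitivity at most $2/\lambda$ [5].
2. Output $w^*+2Z/\lambda$, where $Z$ has density proportional to $e^{-\epsilon|z|}$.

**Theorem 1** *With $\lambda=n(\sqrt d/Bn\epsilon)^{2/3}$, Algorithm 1 has error $O\big((B^2\sqrt d/n\epsilon)^{2/3}\big)$.*

PROOF: As in [14], we use the fact that each record sees only one direction of the noise. We have $\mathbf E ZZ^T=(d+1)\epsilon^{-2}I$ and $\nabla^2F\preceq\frac14\sum_i x_ix_i^T+\lambda I$. Since $\lambda d\le n$,
$$\mathbf E F(w^*+2Z/\lambda)-F(w^*)\le\Big(\frac n4+\lambda d\Big)\frac{2(d+1)}{\lambda^2\epsilon^2}\le C\lambda B^2 .$$
Apply Markov's inequality, and use $F(w^*)\le n\hat L_D(u)+\lambda B^2/2$ for $|u|\le B$. $\square$

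For constant $B$, this bound exceeds the benchmark by a factor $(n\epsilon/d^2)^{1/3}$. This is why we assume $n\epsilon\ge d^2$.

## 4 A Wide Algorithm

Algorithm 1 adds as much noise in directions of high curvature as in directions of low curvature. To avoid this, we release a linear system whose solution is the classifier. There are two versions.

| Version | Norm | Weights $\omega_i$ | $\gamma$ | $\nu$ |
|---|---|---|---|---|
| nuclear | nuclear | $1$ | $e^{-2B}/4$ | $20d/\epsilon$ |
| spherical | Frobenius | $\ell''(\bar w\cdot x_i)$ | $1/e$ | $Cd^{3/2}/\epsilon$ |

In both, set $A=27+2/\gamma$ and $\lambda=6AB\nu$.

**Algorithm 2:**

1. Compute $\bar w=\operatorname{argmin}_{|w|\le2B}F(w)$ and $S=(\sum_i\omega_ix_ix_i^T+\lambda I)^{1/2}$.
2. Form the $d\times(d+1)$ matrix $f(D)=\frac{\sqrt\lambda}{A}\,[\,S,\ S\bar w/B\,]$. Add noise $Z$ with density proportional to $e^{-\epsilon\|Z\|}$.
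3. Write the result as $\frac{\sqrt\lambda}{A}\,[\,\hat S,\ \hat u/B\,]$. Output $\hat S^{-1}\hat u$, or $0$ if $\hat S$ is singular.

**Theorem 2** *Algorithm 2 is a sensitivity method of width $d(d+1)$. Its nuclear version has error $O(B^3e^{2B}d/n\epsilon)$, and its spherical version has error $O(B^3d^{3/2}/n\epsilon)$.*

The proof uses two lemmas, which are proved in the appendix.

**Lemma 1** *In both versions, $\|f(D)-f(D')\|\le1$ for all neighbors $D,D'$.*

**Lemma 2** *In both versions, $\|Z\|_{op}\le\nu$ with probability at least $9/10$.*

PROOF: (Of Theorem 2) The first claim is Lemma 1. Write $\hat S=S+E$ and $\hat u=S\bar w+B\eta$. On the event of Lemma 2, both $\|E\|_{op}$ and $|\eta|$ are at most $\sqrt\lambda/(6B)$. As $S\succeq\sqrt\lambda I$, the matrix $\hat S$ is invertible.

Let $w$ be the output and $\Delta=w-\bar w$. Then $S\Delta=B\eta-E\bar w-E\Delta$, so $|S\Delta|\le\sqrt\lambda/2+|S\Delta|/6$. Hence $|S\Delta|\le0.6\sqrt\lambda$ and $|\Delta|\le0.6$.

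Since $\ell''\le1$ and $|\ell'''|\le\ell''$, in both versions $\nabla^2F\preceq eS^2$ within distance 1 of $\bar w$. Therefore
$$F(w)\le F(\bar w)+|\nabla F(\bar w)|+\lambda/2 .$$
If $\nabla F(\bar w)\ne0$, then $|\bar w|=2B$ and the gradient points along $-\bar w$. In either case, convexity gives $F(u)\ge F(\bar w)+B|\nabla F(\bar w)|$ for all $|u|\le B$. Thus $F(w)\le F(u)+\lambda/2$, and $\hat L_D(w)\le\hat L_D(u)+\lambda B^2/n$. $\square$

## 5 Lower Bounds

From now on $d\ge10^4$; we make no attempt to optimize constants. Put $\bar m=\max(m,d)$, $\Lambda=\ln(3n)$ and $c_0=1/20000$. We call a method *narrow* if $\bar m\Lambda\le c_0d^2$. The lower bounds hold for every $B\ge1$.

**Theorem 3** *Suppose a sensitivity method of width $m$ has error $\alpha$.*

1. *In all cases, $\alpha\ge c\,(n\epsilon)^{-2/3}(3n)^{-C\bar m/d^2}$.*
2. *If the method is narrow, then $\alpha\ge c\,\big(d/(n\epsilon\sqrt{\bar m\Lambda})\big)^{2/3}$.*
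3. *If it is narrow and spherical, then $\alpha\ge c\,\big(\sqrt d/(n\epsilon\sqrt\Lambda)\big)^{2/3}$.*

Fix $d,\epsilon,B$ and let $n$ grow. By part 1, the rate $1/n$ requires width at least $cd^2$ for large $d$, and by Theorem 2 width $d(d+1)$ is enough. Parts 2 and 3 show that, for constant $B$, Algorithm 1 is optimal to within $O(\Lambda^{1/3})$ among narrow methods that have width $O(d)$ or are spherical.

**The noise.** We need only one property of it. Say that the noise has *reach* $\rho$ if
$$\Pr[h(Z)>e^{7d}h(Z+u)]\le2e^{-d}\quad\text{whenever }\|u\|\le\rho .$$

**Lemma 3** *Every sensitivity method has reach $d/\epsilon$. A spherical one has reach $\sqrt{d\bar m}/\epsilon$.*

**The databases.** Let $p=\lfloor d/2\rfloor$, and let $q\le p$ and $T$ be positive integers with $4qT\le n$. Write the first $q+p$ coordinates of a classifier as $(v,z)\in\mathbf R^q\times\mathbf R^p$. The others play no role.

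Let $\Gamma$ be a $p\times q$ matrix with rows $\Gamma_i$ and $\|\Gamma\|_{op}\le3$. Let $t\in\mathbf Z^q$ with $|t|\le T/10$. The database $D(\Gamma,t)$ contains:

- for each $i\le p$, the point $(-\Gamma_i,e_i)/4$, taken $N=\lfloor n/4p\rfloor$ times with each label;
- for each $j\le q$, the point $(e_j,0)$, taken $T+t_j$ times with label $1$ and $T-t_j$ times with label $-1$;
- the point $0$ with label $1$ in all remaining positions.

The databases $D(\Gamma,t)$ and $D(\Gamma,t')$ differ in $\|t-t'\|_1$ labels. Define $v_t^*=2\operatorname{artanh}(t/T)$, coordinate by coordinate. Note that $|v^*_t-2t/T|\le10^{-3}$.

**Lemma 4** *Suppose $0<\alpha\le1/(25d)$ and $n\alpha\le T/25$, and put $\tau=20\sqrt{d\alpha}$. Every $\alpha$-good classifier for $D(\Gamma,t)$ satisfies*
$$|z-\Gamma v|\le\tau\qquad\text{and}\qquad|v-v^*_t|^2\le6n\alpha/T .$$

Lemmas 3 and 4 are proved in the appendix. The next lemma is the main step. Given $\Gamma$, say that $t$ is *solved* if the output on $D(\Gamma,t)$ is $\alpha$-good with probability at least $1/2$. Let $V(v_0,\dots,v_J)$ be the $J$-dimensional volume of the parallelepiped spanned by $v_1-v_0,\dots,v_J-v_0$.

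**Lemma 5** *Fix a sensitivity method of width $m$ and reach $\rho$, parameters as in Lemma 4, and an integer $1\le J\le q$. Fix a family of sets of vectors $t$, called cells. Suppose each cell has at most $2^q$ members and $\ell_1$-diameter at most $\rho-1$, and each $t$ lies in at most $2^q$ cells. Put*
$$\kappa=\exp\big(60+6\bar m\Lambda/(dJ)\big).$$
*Let $\Gamma$ have independent $\mathcal N(0,1/p)$ entries. With probability at least $0.99$, we have $\|\Gamma\|_{op}\le3$, and one can choose an $\alpha$-good classifier $(v_t,z_t)$ for every solved $t$ so that*
$$V(v_{t_0},\dots,v_{t_J})\le(\kappa\tau)^J$$
*whenever $t_0,\dots,t_J$ are solved and lie in a common cell.*

PROOF: Any two databases differ in at most $n$ records. So the range of $f$ lies in a ball of radius $n$, and has a 1-net $\mathcal Y$ of size at most $(2n+1)^m\le e^{m\Lambda}$. For $y\in\mathcal Y$, let $Q_y$ be the law of $g(y+Z)$. Neither $\mathcal Y$ nor $Q_y$ depends on $\Gamma$.

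Call a tuple $(v_j,z_j)_{j=0}^J$ *bad for* $\Gamma$ if $V(v_0,\dots,v_J)>(\kappa\tau)^J$ and $|z_j-\Gamma v_j|\le\tau$ for all $j$. Fix a tuple with volume $V>(\kappa\tau)^J$. The Gaussian vector $(\Gamma(v_j-v_0))_{j=1}^J$ has density at most $(p/2\pi)^{pJ/2}V^{-p}$. For the tuple to be bad, each of these $J$ parts must fall in a fixed ball of radius $2\tau$, whose volume is at most $(2\tau)^p(2\pi e/p)^{p/2}$. Hence every fixed tuple is bad with probability at most $(2\sqrt e/\kappa)^{pJ}$.

Define
$$\beta(\Gamma)=e^{d\Lambda+9d(J+1)}\sum_{y\in\mathcal Y}Q_y^{\otimes(J+1)}(\text{bad for }\Gamma).$$
By Fubini's theorem and $d\le3p$,
$$\mathbf E\beta(\Gamma)\le e^{2\bar m\Lambda+54pJ}(2\sqrt e/\kappa)^{pJ}\le e^{-pJ}.$$
The standard Gaussian tail bound gives $\Pr[\|\Gamma\|_{op}>3]\le e^{-p/2}$. So with probability at least $0.99$, both $\beta(\Gamma)<1$ and $\|\Gamma\|_{op}\le3$. Fix such a $\Gamma$, and write $f_t=f(D(\Gamma,t))$.

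To each cell assign a point $y\in\mathcal Y$ within distance 1 of $f_t$ for one of its members. Then $\|f_t-y\|\le\rho$ for all of its members. Independently for each solved $t$, run the method on $D(\Gamma,t)$, conditioned on two events:

- the output is $\alpha$-good;
- $h(Z)\le e^{7d}h(Z+f_t-y)$ for the point $y$ of every cell containing $t$.

These events hold together with probability at least $\frac12-2^{q+1}e^{-d}\ge\frac14$. So, for each such $y$, the conditional density of the release $\xi=f_t+Z$ is at most $4e^{7d}h(\xi-y)$. The conditional law of the output is therefore at most $e^{8d}Q_y$.

There are at most $(3n)^d2^{q(J+1)}\le e^{d\Lambda+d(J+1)}$ ways to pick a cell and $J+1$ distinct solved members in order. For each, the outputs form a bad tuple with probability at most $e^{8d(J+1)}Q_y^{\otimes(J+1)}(\text{bad for }\Gamma)$, where $y$ is the point of that cell. By a union bound, some tuple is bad with probability at most $\beta(\Gamma)<1$.

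Choose an outcome with no bad tuple. All of its classifiers satisfy $|z_t-\Gamma v_t|\le\tau$ by Lemma 4, so all the volumes are at most $(\kappa\tau)^J$. $\square$

We also use a classical fact, whose proof is recalled in the appendix.

**Lemma 6 (Dvoretzky–Rogers)** *Let $P\subset\mathbf R^q$ be finite. If $V(v_0,\dots,v_q)\le a^q$ for all $v_0,\dots,v_q\in P$, then the convex hull of $P$ has volume at most $(7a/\sqrt q)^q$.*

PROOF: (Of Theorem 3) Let $1\le q\le d/10^4$, and suppose the method has reach $\rho$, where $d\le\rho\le n\sqrt q/d$. We show that
$$\alpha\ge c\,e^{-12\bar m\Lambda/(dq)}\,\alpha_0,\qquad\text{where }\alpha_0=\Big(\frac{\rho}{n\sqrt{qd}}\Big)^{2/3}.\tag{1}$$
Since $\alpha_0\le1/d$, we may assume $0<\alpha\le1/(25d)$. Set
$$s=\lfloor\rho/2q\rfloor\ge\rho/4q,\qquad T=\lceil10^4n\alpha+100\sqrt q\,s\rceil .$$
Then $4qT\le4q+4dn\alpha+200nq/d\le n$.

Take the cubes of the grid $s\mathbf Z^q$ that meet the ball $K=\{|x|\le T/20\}$. They lie in the ball of radius $T/10$, so there are at most $b_q(T/10s)^q$ of them, where $b_q$ is the volume of the unit ball. Let the cells be their vertex sets, which have $\ell_1$-diameter $qs\le\rho/2$. Every $t$ is solved. Apply Lemma 5 with $J=q$ to obtain a matrix $\Gamma$ and vectors $v_t$.

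Extend $t\mapsto v_t$ multilinearly on each cube. This gives a continuous map $\phi$, which sends each cube into the convex hull of the values at its vertices. By Lemma 4, for $x\in K$,
$$|\phi(x)-2x/T|\le\sqrt{6n\alpha/T}+10^{-3}+2\sqrt q\,s/T\le1/20 .$$
For any $|u|\le1/20$, the map $x\mapsto x+\frac T2(u-\phi(x))$ therefore sends $K$ into itself. By Brouwer's theorem it has a fixed point, at which $\phi(x)=u$.

The convex hulls thus cover a ball of volume $b_q20^{-q}$, and one of them has volume at least $(s/2T)^q$. Lemmas 5 and 6 give $s/2T\le7\kappa\tau/\sqrt q$, that is,
$$280\,\kappa\sqrt{d\alpha}\ge\sqrt q\,s/T .$$
If $T\le202\sqrt q\,s$, this gives $\alpha\ge c/(\kappa^2d)\ge c\alpha_0/\kappa^2$. Otherwise $T\le2\cdot10^4n\alpha$, and it gives $\alpha^{3/2}\ge c\alpha_0^{3/2}/\kappa$. This proves (1).

For part 1, take $\rho=d/\epsilon$ and $q=\lfloor d/10^4\rfloor$. For parts 2 and 3, take $q=\lceil\bar m\Lambda/d\rceil$, with $\rho=d/\epsilon$ and $\rho=\sqrt{d\bar m}/\epsilon$ respectively. In each case $\rho\le d\sqrt q/\epsilon\le n\sqrt q/d$, as required. $\square$

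## 6 Random Statistics

A *seeded* method of width $m$ draws a seed independently of the data, and then runs a sensitivity method of width $m$ that depends on the seed. Random sketches are an example. Such a method need not solve every database with the same seed, and this lets it escape the fixed-point argument.

**Theorem 4** *For constant $B$, there is a seeded spherical method of width $O(d\Lambda)$ with error $O(d^2\Lambda^2/n\epsilon)$.*

The proof is in the appendix. Matching objective perturbation, however, still takes nearly quadratic width once $n\epsilon\gg d^2$.

**Theorem 5** *Suppose a seeded method of width $m$ has error $\alpha$.*

1. *If it is narrow, then $\alpha\ge c\min\big\{(\sqrt d/n\epsilon)^{2/3},\ d^2/(n\epsilon\sqrt{\bar m\Lambda})\big\}$.*
2. *If it is spherical, of any width, and $\Lambda\le c_0d$, then $\alpha\ge c\min\big\{(\sqrt d/n\epsilon)^{2/3},\ d^{3/2}/(n\epsilon\sqrt\Lambda)\big\}$.*

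For constant $B$, Algorithm 1 and the spherical version of Algorithm 2 together match part 2 to within $O(\sqrt\Lambda)$.

PROOF: First let the method be narrow, with reach $\rho$ for every seed, where $d\le\rho\le n/d$. Set
$$J=\lceil\bar m\Lambda/d\rceil,\qquad r=\big\lfloor\min\{p/4J,\ (n/\rho d)^{2/3}\}\big\rfloor\ge1,$$
and $q=4Jr$, $s=\lfloor\rho/32\rfloor$, $T=\lceil10\sqrt r\,s\rceil$. Then $4qT\le22d\sqrt r\,s\le n$. Suppose $0<n\alpha\le c_1T$ for a small absolute constant $c_1$. Then $\alpha\le c_1\sqrt r\rho/n\le c_1/(rd)$, so Lemma 4 applies. We derive a contradiction.

Split the $q$ coordinates into $r$ blocks of size $4J$. Let $t$ range over the vectors that have one entry $s$ in each block, and zeros elsewhere. A cell is obtained by fixing all blocks but one. Each block of $v^*_t$ is $\mu$ times a basis vector, where $\mu=2\operatorname{artanh}(s/T)$ and $\mu^2\ge1/(31r)$.

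A fixed database is unsolved with probability at most $1/5$ over the seed. By Markov's inequality, there are a seed and a $\Gamma$ for which the conclusion of Lemma 5 holds and at least $3/4$ of the $t$ are solved.

For solved $t$, we have $|v_t-v_t^*|^2\le6c_1\le r\mu^2/100$. So at least $3/4$ of the blocks of $v_t$ are within $\mu/5$ of those of $v_t^*$. Averaging over pairs consisting of a vector $t$ and a block, we find a cell with at least $2J$ solved members whose free block is this accurate. These blocks lie within $\mu/5$ of $\mu e_j$, for $2J$ distinct indices $j$.

Any subspace of dimension at most $J$ is at distance at least $1/\sqrt2$ from one of these $e_j$. It is thus at distance at least $\mu/2$ from one of the blocks. Choosing greedily, we obtain $t_0,\dots,t_J$ in the cell with $V(v_{t_0},\dots,v_{t_J})\ge(\mu/2)^J$. Lemma 5 now gives $\mu/2\le\kappa\tau$ with $\kappa\le e^{66}$, so $\alpha\ge c/(rd)$. This is a contradiction if $c_1$ is small. Hence
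$$\alpha\ \ge\ c\,\frac{\sqrt r\,\rho}{n}\ \ge\ c\min\Big\{\frac{\rho d}{n\sqrt{\bar m\Lambda}},\ \Big(\frac{\rho}{n\sqrt d}\Big)^{2/3}\Big\}.\tag{2}$$
Taking $\rho=d/\epsilon$ proves part 1. Taking $\rho=\min\{\sqrt{d\bar m}/\epsilon,\ n/d\}$ proves part 2 for narrow methods. Here, when $\rho=n/d$, we use $\alpha\ge c/d\ge c(\sqrt d/n\epsilon)^{2/3}$.

Finally, let the method be spherical and not narrow, so that $m>c_0d^2/\Lambda\ge d$. Take $q=p$, $\Gamma=0$,
$$s=\big\lfloor\min\{\sqrt m/\epsilon,\ n/d^{3/2}\}/32\big\rfloor\ge1,\qquad T=\lceil10\sqrt q\,s\rceil,$$
and $t$ uniform in $\{-s,s\}^q$. Again $4qT\le n$. Flipping one sign of $t$ moves $f$ by at most $2s$. By (4) in the appendix and Pinsker's inequality, it changes the output law by at most $1/20$ in total variation. So the sign of $v_j$ differs from that of $t_j$ with probability at least $0.45$.

If $n\alpha\le c_1T$, then by Lemma 4 a good output has at most a tenth of its signs wrong, since $(v^*_{t})_j^2\ge1/(31q)$. The expected fraction of wrong signs is then at most $0.2$, a contradiction. Thus $\alpha\ge c\min\{\sqrt{dm}/n\epsilon,\ 1/d\}$, which implies part 2. $\square$

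## 7 Conclusion

The advantage of objective perturbation found in [5] holds against every sensitivity method of subquadratic width. It disappears at width $d(d+1)$, provided that the noise is reshaped. With spherical noise, a factor of about $\sqrt d$ remains at every width.

Our results concern worst-case training loss, and the matching bounds treat $B$ as a constant. We do not know whether width $O(d^2)$ allows error $\mathrm{poly}(B)\,d/n\epsilon$. It is also open whether the bound in part 3 of Theorem 3 holds for all narrow methods, whatever their noise.

## Appendix

PROOF: (Of Lemma 1) Use primes for the neighboring database, and put $\delta=\bar w'-\bar w$. Adding the two optimality conditions gives
$$(\nabla F(\bar w')-\nabla F(\bar w))\cdot\delta\le(\nabla F(\bar w')-\nabla F'(\bar w'))\cdot\delta\le2|\delta| .$$
Hence $|\delta|\le2/\lambda\le1$. On the segment from $\bar w$ to $\bar w'$ we have $\nabla^2F\succeq\gamma S^2$. This follows from $\ell''(s)\ge e^{-|s|}/4$ in the nuclear version, and from $|\ell'''|\le\ell''$ in the spherical version. So $\gamma|S\delta|^2\le2|\delta|\le2|S\delta|/\sqrt\lambda$, and
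$$|S\delta|\le\frac{2}{\gamma\sqrt\lambda}.$$

Define $S_0$ and $S_0'$ like $S$ and $S'$, with the term of the changed record $x$ left out of the sum. The square root is operator monotone and its trace is concave. Therefore
$$\|S-S_0\|_*=\operatorname{tr}(S-S_0)\le\tfrac12x^TS_0^{-1}x\le\frac1{2\sqrt\lambda},$$
and likewise for $S'-S_0'$.

In the nuclear version, $S_0=S_0'$. In the spherical version, $S_0=(G^TG)^{1/2}$, where $G$ consists of the rows $\sqrt{\omega_i}\,x_i^T$ of the common records, stacked on $\sqrt\lambda I$. Since $|\ell'''|\le\ell''$ and $|\delta|\le1$, we have $|\sqrt{\omega_i'}-\sqrt{\omega_i}|\le\sqrt{\omega_i}\,|x_i\cdot\delta|$. So $\|G-G'\|_F\le|S\delta|\le2e/\sqrt\lambda$. The Araki–Yamagami inequality [1] states that
$$\|(G^TG)^{1/2}-(G'^TG')^{1/2}\|_F\le\sqrt2\,\|G-G'\|_F ,$$
and hence $\|S_0-S_0'\|_F\le8/\sqrt\lambda$.

In both versions, then, $\|S-S'\|\le9/\sqrt\lambda$ and $|S\bar w-S'\bar w'|\le(2/\gamma+18B)/\sqrt\lambda$. The triangle inequality and the choice of $A$ finish the proof. $\square$

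PROOF: (Of Lemma 2) For nuclear-norm noise, a bound of this order appears in [8]; here is a short argument. Take $\frac14$-nets of the unit spheres of $\mathbf R^d$ and $\mathbf R^{d+1}$, with at most $9^{2d+1}$ pairs $(a,b)$ in all. Suppose $\|Z\|_{op}\ge\nu$, with top singular vectors $a_1,b_1$. Then $\|Z-\nu a_1b_1^T\|_*=\|Z\|_*-\nu$, so some pair in the nets has $\|Z-\nu ab^T\|_*\le\|Z\|_*-\nu/2$. On this event,
$$h(Z)\le e^{-\epsilon\nu/2}\sum_{a,b}h(Z-\nu ab^T).$$
Integrating bounds its probability by $9^{2d+1}e^{-10d}\le1/10$.

For spherical noise, $\mathbf E\|Z\|_F=d(d+1)/\epsilon$. The direction of $Z$ is independent of its length, and is distributed as that of a standard Gaussian matrix $G$. Hence
$$\mathbf E\|Z\|_{op}=\mathbf E\|Z\|_F\cdot\frac{\mathbf E\|G\|_{op}}{\mathbf E\|G\|_F}=O(d^{3/2}/\epsilon).$$
Apply Markov's inequality. $\square$

PROOF: (Of Lemma 3) If $\|u\|\le d/\epsilon$, then $\lceil d/\epsilon\rceil$ applications of Definition 1 give $h(z)\le e^{d+1}h(z+u)$ for all $z$.

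For spherical noise we may assume $m\ge d$. With $\theta=Z/|Z|$,
$$\ln\frac{h(Z)}{h(Z+u)}=\epsilon(|Z+u|-|Z|)\le\epsilon\,\theta\cdot u+\frac{\epsilon|u|^2}{2|Z|}.\tag{3}$$
Let $\epsilon|u|\le\sqrt{dm}$. The spherical cap bound $\Pr[\theta\cdot u>a|u|]\le e^{-ma^2/2}$ [3] shows that the first term exceeds $2d$ with probability at most $e^{-2d}$. The variable $\epsilon|Z|$ has the Gamma distribution with shape $m$ and scale 1, so
$$\Pr[\epsilon|Z|\le m/10]\le(m/10)^m/m!\le e^{-m}.$$
Outside this event the second term is at most $5d$. $\square$

Taking expectations in (3) also gives the bound used in Section 6:
$$\mathrm{KL}(Z+u\,\|\,Z)\le\frac{\epsilon^2|u|^2}{2(m-1)}.\tag{4}$$

PROOF: (Of Lemma 4) Let $\psi(s)=\ln\cosh(s/2)$, so that $\ell(s)=\ln2+\psi(s)-s/2$. On $D(\Gamma,t)$,
$$n\hat L(w)=n\ln2+2N\sum_{i}\psi\Big(\frac{(z-\Gamma v)_i}{4}\Big)+\sum_{j}\big(2T\psi(v_j)-t_jv_j\big).$$
Every term is minimized at $(v_t^*,\Gamma v_t^*)$, whose norm is at most $0.21\sqrt{10}<1\le B$. So, for an $\alpha$-good classifier, each of the two sums, with its coefficient, exceeds its minimum by at most $n\alpha$. We use the fact that $\psi$ is convex and $\psi''\ge1/6$ on $[-1,1]$.

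Since $2N\ge n/2d$, we get $\sum_i\psi((z-\Gamma v)_i/4)\le2d\alpha<1/12\le\psi(1)$. All the arguments therefore lie in $[-1,1]$, where $\psi(s)\ge s^2/12$. This gives $|z-\Gamma v|^2\le384\,d\alpha$.

Let $a_j=|v_j-(v_t^*)_j|$. The $j$th term of the second sum exceeds its minimum by at least $\frac T6\min(a_j,\frac12)^2$. As $n\alpha<T/24$, every $a_j$ is below $1/2$, and $\sum_ja_j^2\le6n\alpha/T$. $\square$

PROOF: (Of Lemma 6) Translate so that $0\in P$. We may assume that $P$ spans $\mathbf R^q$. Write the ellipsoid of least volume containing $P\cup-P$ as the image of the unit ball under a matrix $M$. By John's theorem [3], there are unit vectors $u_i\in M^{-1}P$ and weights $c_i>0$ with $\sum_i c_iu_iu_i^T=I$.

Taking traces against a projection shows that every subspace of dimension $j$ is at distance at least $\sqrt{1-j/q}$ from some $u_i$. A greedy choice then gives $q$ of the $u_i$ whose determinant has absolute value at least $\sqrt{q!/q^q}\ge e^{-q/2}$. Hence $|\det M|\le e^{q/2}a^q$. The ellipsoid, which contains the convex hull, has volume at most $(2\pi e/q)^{q/2}e^{q/2}a^q\le(7a/\sqrt q)^q$. $\square$

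PROOF: (Of Theorem 4) Let $W$ be a $\frac1n$-net of the ball of radius $B$, with $|W|\le(3nB)^d$. Choose unit vectors $u_w\in\mathbf R^m$, for $w\in W$, with pairwise inner products at most $1/2$. This is possible with $m=O(\ln|W|)$.

We isolate one candidate by exponential shifts, as in [16]. The seed consists of independent exponential variables $\xi_w$ with mean $\sigma=320Bm/\epsilon$. Give $w$ the score $\xi_w-n\hat L_D(w)$. Let $w^\circ$ have the highest score, and let $G$ be its lead over the second highest. Set
$$f(D)=\frac{G}{4B}\,u_{w^\circ}.$$
One record changes each score by at most $2B$. If the winner is unchanged then $|G-G'|\le4B$, and otherwise $G+G'\le4B$. So $f$ has sensitivity at most 1.

The decoder outputs the $w$ that maximizes $u_w\cdot(f(D)+Z)$. This is $w^\circ$ whenever $G>16B|Z|$. Conditionally on the other shifts, the probability that a given $w$ leads by more than $x$ is at least $e^{-x/\sigma}$ times the probability that it leads. Summing over $w$ gives $\Pr[G\le x]\le x/\sigma$. Decoding therefore fails with probability at most $16B\,\mathbf E|Z|/\sigma=1/20$.

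With probability at least $19/20$, every shift is at most $\sigma\ln(20|W|)$. In that case $w^\circ$ has excess loss at most $(1+\sigma\ln(20|W|))/n=O(d^2\Lambda^2/n\epsilon)$. $\square$
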